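# Facets with any number of branch variables of the minimum branch vertices polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Branch Vertices Problem seeks a spanning tree with as few vertices of degree at least three as possible. Earlier polyhedral studies identified particular families of facets. We describe the form of every facet of the associated polytope, for every 2-connected graph on $n$ vertices. The edge part of a facet involving $k\ge1$ branch variables is a positive combination of nested edge sets of an explicit type, and their number is bounded in terms of $k$ alone. For fixed $k$, when the $k$ vertices are pairwise non-adjacent, the largest normalized edge coefficient is $\Theta(n^{\eta_k})$ in the worst case, where $\eta_k=\binom{k+1}{\lfloor (k+1)/2\rfloor}-k-1$. When they may be adjacent, it is $O(n^{2^k-k-1})$, and this order is attained for $k=2$.

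**Keywords:** Spanning tree; Branch vertices; Facets; Matroid intersection

## 1. Introduction

Let $G=(V,E)$ be a connected simple graph with $n$ vertices. A *branch vertex* of a spanning tree is a vertex of degree at least three in that tree, and the Minimum Branch Vertices Problem (MBVP) consists in minimizing their number. The problem comes from optical network design, where each branch vertex needs a costly switch.

Gargano et al. [7] introduced the MBVP and showed that it is NP-hard. Integer programming approaches were developed by Carrabs et al. [3], Marín [8] and Melo et al. [9], among others. Silvestri, Laporte and Cerulli [12] studied the polytope $P$ of the natural formulation, which has a variable $x_e$ for each edge and a *branch variable* $y_v$ for each vertex. For 2-connected graphs they found its affine hull and gave facet results for variable bounds. They also proved the validity of

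$$\sum_{e\in D}x_e\le 2+(|D|-2)y_v, \tag{1}$$

where $D$ is a set of at least three edges incident to $v$. Carrabs et al. [2] later studied a clustered generalization, for which they obtained the dimension and two nontrivial families of facets. To our knowledge, no earlier result describes an arbitrary facet of $P$. The general determinant bound for 0/1-polytopes [14] only limits the coefficients to $|E|^{O(|E|)}$.

Our purpose is to treat all facets of $P$ for 2-connected graphs, according to the number $k$ of branch variables they involve. Theorem 1 shows that the edge part of a facet with $k\ge1$ is a sum of nested *layers*, whose number is bounded independently of the graph. Theorem 2 concerns the largest edge coefficient, after the normalization given in Section 2. Put

$$\eta_k=\binom{k+1}{\lfloor (k+1)/2\rfloor}-k-1,$$

so that $\eta_1,\eta_2,\dots=0,0,2,5,14,28,\dots$. For fixed $k$, the worst-case order of this coefficient is as follows.

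| Branch variables | Pairwise non-adjacent vertices | Arbitrary vertices |
|---|---|---|
| $k=2$ | $\Theta(1)$ | $\Theta(n)$ |
| $k\ge3$ | $\Theta(n^{\eta_k})$ | $\Omega(n^{\eta_k})$ and $O(n^{2^k-k-1})$ |

We also extend (1) to inequalities with any number $k\ge2$ of branch variables that define facets on complete graphs.

Section 2 gives the formulation and two properties of spanning trees. Section 3 establishes the form of the facets. Section 4 bounds their coefficients, and Section 5 constructs facets with large coefficients. Conclusions follow in Section 6.

## 2. Formulation and properties

From now on $G$ is 2-connected. We identify a spanning tree $T$ with its edge set, and write $\chi^T$ for its incidence vector and $d_T(v)$ for the degree of $v$ in $T$. The sets $\delta(v)$, $E(X)$ and $E(X:Y)$ consist of the edges incident to $v$, inside $X$, and between $X$ and $Y$, respectively. For a vector $a$ we write $a(X)=\sum_{i\in X}a_i$. The rank function of the graphic matroid is $\operatorname{rk}$.

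As in [12], $P$ is the convex hull of the binary vectors $(x,y)$ satisfying

$$x(E(X))\le |X|-1\qquad X\subset V,\ |X|\ge3, \tag{2}$$

$$x(E)=n-1, \tag{3}$$

$$x(\delta(v))-2\le(|\delta(v)|-2)y_v\qquad v\in V. \tag{4}$$

Thus $x=\chi^T$ for a spanning tree $T$, and $y_v=1$ at each branch vertex of $T$. The other $y_v$ may take either value.

The affine hull of $P$ is given by (3) [12, Proposition 2]. Consequently, a proper face is a facet if and only if every equation that holds on it is a linear combination of its defining equation and (3) [11]. We write the inequality of a facet as

$$cx\le\alpha+\sum_{u\in U}\beta_uy_u,\qquad \beta_u\ne0\ \ (u\in U). \tag{5}$$

The set $U$ is its *support*. By scaling and adding a multiple of (3), we always *normalize* (5) so that $c$ is integral, $\min_e c_e=0$, and the entries of $c$ have greatest common divisor one unless $c=0$.

**Definition 1.** Let $0=\gamma_0<\dots<\gamma_L$ be the distinct entries of $c$. The *layers* of the facet are the sets $E_i=\{e:c_e\ge\gamma_i\}$ for $1\le i\le L$. Its *height* is $\gamma_L$.

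With $\mu_i=\gamma_i-\gamma_{i-1}$, inequality (5) reads

$$\sum_{i=1}^L\mu_i\,x(E_i)\le\alpha+\sum_{u\in U}\beta_uy_u. \tag{6}$$

The spanning tree polytope is described by (2), (3) and $0\le x\le1$ [5]. A facet with empty support is therefore defined by one of these inequalities and has height at most one.

### 2.1. Spanning tree properties

Fix $U\subseteq V$. For $S\subseteq U$, let $\mathcal T(S)$ be the set of spanning trees with $d_T(u)\le2$ for all $u\in U\setminus S$. Let $Q(S)$ be the convex hull of their incidence vectors. Given $c\in\mathbb R^E$ and $\lambda\in\mathbb R^U$, put $c^\lambda_e=c_e-\lambda_u$ if $u$ is the only end of $e$ in $U$, and $c^\lambda_e=c_e$ otherwise. We call $U$ *stable* if $E(U)=\emptyset$.

We use Edmonds' theorem that the intersection of the independent set polytopes of two matroids is integral [4]. The reduction of degree bounds on a stable set to matroid intersection is known; see Brause et al. [1].

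**Lemma 1.** *Let $c\in\mathbb R^E$, $S\subseteq U$ and $F\subseteq E(U)$. Let $\mathcal T_F$ be the set of spanning trees with $T\cap E(U)=F$, and suppose that $\mathcal T_F\cap\mathcal T(S)\neq\emptyset$. There is $\lambda\in\mathbb R^U$ such that every tree maximizing $c$ over $\mathcal T_F\cap\mathcal T(S)$ maximizes $c^\lambda$ over $\mathcal T_F$. If $U$ is stable, then also*

$$\max_{T\in\mathcal T(S)}c(T)=\min\Big\{2\lambda(U)+\max_Tc^\lambda(T):\ \lambda\ge0,\ \lambda_u=0\ (u\in S)\Big\}, \tag{7}$$

*where the inner maximum is over all spanning trees.*

**Proof.** Contract $F$ and delete $E(U)\setminus F$. Each remaining edge had at most one end in $U$. Hence the constraints $x(\delta(u)\setminus E(U))\le2-d_F(u)$, $u\in U\setminus S$, define a partition matroid. By Edmonds' theorem, adding them to the spanning tree polytope of the contracted graph gives an integral polytope. Both assertions follow from linear programming duality, with $\lambda$ the multipliers of these constraints. □

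The next proof uses the principle that partial minimization preserves submodularity [13].

**Lemma 2.** *If $U$ is stable, $S_1,S_2\subseteq U$ and $Q(S_1\cap S_2)\ne\emptyset$, then*
$$Q(S_1\cup S_2)+Q(S_1\cap S_2)\subseteq Q(S_1)+Q(S_2).$$

**Proof.** Let $M(w)=\max_Tw(T)$. For $w\ge0$ the greedy algorithm gives $M(w)=\int_0^\infty\operatorname{rk}\{e:w_e\ge t\}\,dt$. Submodularity of the rank yields
$$M(w\vee w')+M(w\wedge w')\le M(w)+M(w'),$$
where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Adding a constant to all weights extends this to arbitrary $w,w'$.

Fix $c$, and let $f(S)$ be the value of (7). Let $\lambda$ and $\lambda'$ attain the minimum for $S_1$ and $S_2$. Then $\lambda\wedge\lambda'$ is feasible for $S_1\cup S_2$, and $\lambda\vee\lambda'$ is feasible for $S_1\cap S_2$. Since $c^{\lambda\wedge\lambda'}=c^\lambda\vee c^{\lambda'}$ and $c^{\lambda\vee\lambda'}=c^\lambda\wedge c^{\lambda'}$, we obtain
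$$f(S_1\cup S_2)+f(S_1\cap S_2)\le f(S_1)+f(S_2).$$
This holds for every $c$, which proves the inclusion. □

## 3. Polyhedral analysis: the form of the facets

We begin with an extension of (1) to several branch variables.

**Proposition 1.** *Let $G$ be complete. Let $U,W$ be disjoint vertex sets with $|U|=k\ge2$, $|W|\ge k+2$ and $U\cup W\ne V$. Then*
$$x(E(U))+x(E(U:W))\le2k+(|W|-k-1)\,y(U) \tag{8}$$
*defines a facet of $P$.*

**Proof.** Put $K=E(U)\cup E(U:W)$ and $R=V\setminus(U\cup W)$. An integer point of $P$ always has $x(K)\le|W|+k-1$, and has $x(K)\le2k$ if $y(U)=0$. Thus (8) is valid, and it is strict when $y(U)=k$.

Let $ax+by=a^*$ hold on the face of (8). For $u\in U$, the spanning star centered at $u$ lies on the face when $y_u=y(U)=1$. Its leaves outside $U$ have free branch variables, so $b_v=0$ for $v\notin U$.

Replacing an edge $uv$ of the star by $vv'$ creates no branch vertex. Hence $a_{uv}=a_{vv'}$ whenever both edges are in $K$ or both are outside $K$. Taking $v\in R$ shows that all edges meeting $R$ have a common coefficient $a_0$. Taking $v\in U\setminus\{u\}$ and varying $u$ shows that all edges of $K$ have a common coefficient.

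Given distinct $w_0,w\in W$, take a path $w_0u_1w_1\dots u_kw_k$ that alternates between $W$ and $U$ and avoids $w$. Join a vertex $r\in R$ to $w_0$ and to all other vertices off the path. This tree lies on the face with $y(U)=0$, and still does after $rw$ is replaced by $w_0w$. Thus $a_{w_0w}=a_0$.

Subtracting multiples of (3) and of the equation of (8) now leaves an equation in $(y_u)_{u\in U}$ only. It holds at zero and at every unit vector, so it is trivial. □

We now show that every facet is built from edge sets similar to the one in (8).

**Definition 2.** A *$U$-layer* is an edge set
$$D\ \cup\ \bigcup_{C\in\mathcal C}\big(E(C)\cup E(C:A_C)\big),$$
where $D\subseteq E(U)$, $\mathcal C$ is a partition of $V\setminus U$ into sets inducing connected subgraphs, and $A_C\subseteq U$ for each $C\in\mathcal C$.

**Theorem 1.** *Let $G$ be 2-connected, and consider a facet of $P$ with support $U$ of size $k\ge1$. Each of its layers is a $U$-layer, and it has at most*
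$$L_k=sk\,(2^{s+3}+1)^{sk}$$
*layers, where $s=2^k(k+1)^{k-1}$.*

Fix such a facet (5), and let $H=G-U$. Validity means that $c(T)\le\alpha+\beta(S)$ for all $S\subseteq U$ and $T\in\mathcal T(S)$. We call the pair $(T,S)$ *tight* if $T\in\mathcal T(S)$ and equality holds.

**Proof.** *Step 1: shape of the layers.* Let $\mathcal C$ consist of the vertex sets of the components of $(V\setminus U,\,E_i\cap E(H))$. Let $A_C$ be the set of vertices of $U$ joined to $C$ by an edge of $E_i$. We must show that each $e\in E(C)\cup E(C:A_C)$ belongs to $E_i$.

Suppose that $c_e<\gamma_i$. Since $U\ne\emptyset$, the equation $x_e=0$ does not hold on the facet, so $e\in T$ for some tight pair $(T,S)$. The ends of $e$ are joined by a path in $E_i$ whose interior vertices lie in $C$. Some edge $f$ of this path reconnects $T-e$. No vertex of $U$ has larger degree in $T-e+f$ than in $T$. Thus $T-e+f\in\mathcal T(S)$, and $c_f>c_e$ contradicts validity.

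*Step 2: ties.* The *scenario* of a tight pair $(T,S)$ is $\sigma=(S,F)$, where $F=T\cap E(U)$. There are at most $(k+1)^{k-1}$ forests on $k$ labeled vertices, hence at most $s$ scenarios.

For each scenario choose $\lambda^\sigma$ by Lemma 1. Obtain $G^\sigma$ by contracting $F$ and deleting $E(U)\setminus F$, and give it the weights $c^{\lambda^\sigma}$. The images of the vertices of $U$ are its *terminals*. Every tight pair with scenario $\sigma$ gives a maximum spanning tree of $G^\sigma$.

Distinct edges $e,f$ are *tied* in $\sigma$ if $G^\sigma$ has maximum spanning trees $T$ and $T-e+f$. Their common weight in $G^\sigma$ is the *value* of the tie. The ties of all scenarios generate an equivalence relation on $E$, in which each edge of $E(U)$ forms its own class.

Any two maximum spanning trees are linked by single exchanges through maximum spanning trees. Hence, for a class $K$ and a tight pair $(T,S)$, the number $|T\cap K|$ depends only on the scenario. If there were more than $s$ classes, a nontrivial equation $\sum_K\theta_Kx(K)=0$ would hold on the facet. Having no $y$-terms, it would be a multiple of (3), which is impossible because its right-hand side is zero. So there are at most $s$ classes.

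*Step 3: cells.* For $v\in V\setminus U$, let $\tau_\sigma(v)$ be the largest $t$ such that a path of $G^\sigma$ with all weights at least $t$ joins $v$ to a terminal. A *cell* of *level* $t\in\mathbb R$ is a pair $(C,t)$, where $C$ is the vertex set of a component of $(V\setminus U,\{e\in E(H):c_e\ge t\})$. Edges of $H$ keep their weight $c_e$ in every scenario. Therefore, for every cell $(C,t)$,

$$\text{if }\tau_\sigma(v)<t\text{ for some }v\in C,\text{ then }\tau_\sigma\text{ is constant on }C. \tag{9}$$

Call a cell $(C',t')$ a *successor* of $(C,t)$ if $C\subseteq C'$ and $t'=\tau_\sigma(v)<t$ for some $\sigma$ and some $v\in C$. By (9), any vertex of $C$ may serve as $v$. It follows that the successor relation is transitive, and that the successors of a cell form a chain with at most $s$ members. Their number is the *depth* of the cell.

We claim that a sequence of distinct cells of depth at least $j$, in which consecutive cells are comparable, has at most $2^{s+1-j}-1$ terms. This is the usual bound on paths in graphs of bounded tree-depth [10]. It is clear for $j=s+1$. For $j\le s$, a cell of depth at least $j$ has exactly one cell of depth $j$ among itself and its successors, and comparable cells have the same one. The sequence thus contains at most one cell of depth $j$. Removing it leaves at most two sequences of depth at least $j+1$, and downward induction proves the claim.

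An edge $e$ *lies in* the cell $(C,t)$ in either of two cases:

- $e\in E(C)$ and $c_e=t$;
- $e=uv$ with $u\in U$, $v\in C$, and $t=\tau_\sigma(v)=c_e-\lambda_u^\sigma$ for some $\sigma$.

An edge of $H$ lies in only one cell. If an edge lies in two distinct cells, they are therefore comparable, and their levels differ by some $\lambda_u^\sigma-\lambda_u^{\sigma'}$.

*Step 4: ties within a cell.* A number $t$ is *critical* for $\sigma$ if some two terminals of $G^\sigma$ are connected by edges of weight at least $t$, but not by edges of weight greater than $t$. Each scenario has at most $k-1$ critical numbers. We show that edges $e,f$ tied in $\sigma$ at a noncritical value $t$ lie in a common cell.

Let $T$ and $T-e+f$ be maximum spanning trees of $G^\sigma$. The cycle in $T+f$ contains $e$, and all its weights are at least $t$. Call the components formed by the edges of weight greater than $t$ *pieces*. Both trees span every piece using such edges. Contracting the pieces therefore turns the cycle into a cycle through $e$ and $f$ whose edges all have weight $t$.

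Since $t$ is not critical, at most one piece on this cycle contains a terminal. The terminal-free pieces on it are consecutive and are linked by edges of $H$, so they are contained in a set $C$ for which $(C,t)$ is a cell. Each of $e,f$ has an end $v$ in such a piece. If the edge belongs to $H$, it lies in $(C,t)$. Otherwise it joins $v$ to a terminal, so $\tau_\sigma(v)=t$, and again it lies in $(C,t)$.

*Step 5: counting.* Choose a representative edge in each class. Let $R$ consist of their coefficients together with all critical numbers. Then $|R|\le s+s(k-1)=sk$.

Starting from any edge $e$, follow ties toward its representative, stopping before the first tie whose value is critical for its scenario. We reach an edge $e'$ such that, for some $\rho\in R$, the difference $c_{e'}-\rho$ is zero or one of the $\lambda_u^\sigma$.

If $e'\ne e$, Step 4 gives a sequence of cells, with $e$ lying in the first and $e'$ in the last, in which consecutive cells share an edge. After shortcutting repetitions, it has fewer than $2^{s+1}$ terms by Step 3. In all cases $c_e-\rho$ is a sum of at most $2^{s+2}$ terms $\pm\lambda_u^\sigma$.

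There are at most $sk$ multipliers, and each has an integer coefficient of absolute value at most $2^{s+2}$ in this sum. Hence $c$ has at most $L_k$ distinct entries. □

**Corollary 1.** *For 2-connected $G$, the polytope $P$ is described by (2), (3), the variable bounds, and the valid inequalities (6) in which $U\ne\emptyset$, $L\le L_{|U|}$, the $E_i$ are nested $U$-layers, and the $\mu_i$ are positive integers.*

## 4. Size of the coefficients

Let $\Gamma_k(n)$ be the largest height of a facet with support of size at most $k$, over all 2-connected graphs with at most $n$ vertices. Define $\Gamma_k^{\rm st}(n)$ in the same way, allowing only stable supports.

**Theorem 2.** *For each fixed $k\ge1$, as $n\to\infty$:*

1. $\Gamma_k^{\rm st}(n)=\Theta(n^{\eta_k})$;
2. $\Gamma_k(n)=\Omega(n^{\eta_k})$ *and* $\Gamma_k(n)=O(n^{2^k-k-1})$;
3. $\Gamma_2(n)=\Theta(n)$.

We prove the upper bounds here and the lower bounds in Section 5. All implied constants depend only on $k$. Both exponents are nonnegative and nondecreasing in $k$, so it suffices to consider a facet (6) with $|U|=k\ge1$ and $L\ge1$. Write $\pi(x)=(x(E_1),\dots,x(E_L))$ and $\pi(T)=\pi(\chi^T)$.

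**Lemma 3.** *If $(T,S)$ and $(T',S)$ are tight, then every entry of $\pi(T)-\pi(T')$ has absolute value at most $2k$.*

**Proof.** Let $D$ be the set of edges of $E_i$ with no end in $U\setminus S$. For $e\in D\setminus T$ and an edge $f$ on the cycle of $T+e$, the tree $T+e-f$ belongs to $\mathcal T(S)$. Hence $c_f\ge c_e$, and $T\cap E_i$ spans $D$. Moreover, at most $2k$ edges of $T$ meet $U\setminus S$. Thus
$$\operatorname{rk}D\le|T\cap E_i|\le\operatorname{rk}D+2k.$$
The same bounds hold for $T'$. □

Let $\mathcal F$ be the family of sets $S$ that occur in tight pairs, and fix a tight pair $(T_S,S)$ for each of them. Consider the following system in the $L+k+1$ unknowns $(\mu',\alpha',\beta')$:

$$\mu'\cdot(\pi(T)-\pi(T_S))=0\qquad (T,S)\text{ tight}, \tag{10}$$

$$\mu'\cdot\pi(T_S)-\alpha'-\beta'(S)=0\qquad S\in\mathcal F. \tag{11}$$

A solution gives an equation $\sum_i\mu_i'x(E_i)=\alpha'+\sum_u\beta'_uy_u$ that holds on the facet. It is therefore a combination of the equation of (6) and of (3). Looking at an edge with $c_e=0$ shows that the multiplier of (3) is zero. The solutions are thus exactly the multiples of $(\mu,\alpha,\beta)$.

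**Lemma 4.** *Let $\mathcal I\subseteq\mathcal F$. Suppose that (10) and the equations (11) for $S\in\mathcal I$ imply all of (11). Then the facet has height $O(n^{p})$, where $p=\min\{L-1,\ |\mathcal I|-k-1\}$.*

**Proof.** Choose $L+k$ independent rows of the reduced system. Their signed maximal minors form a nonzero integral solution $\theta(\mu,\alpha,\beta)$. The $\mu_i$ have greatest common divisor one, so $\theta$ is a nonzero integer. Hence $\mu_i$ is at most the absolute value of the minor that omits the column of $\mu'_i$.

This minor contains the $k+1$ columns of $\alpha'$ and $\beta'$. These have entries $0,-1$ and vanish on the rows (10). Every nonzero term of the determinant therefore uses $k+1$ rows of type (11) on these columns. Of its other $L-1$ factors, at most $p$ come from rows (11), and each of those is at most $n$. The rest are at most $2k$ in absolute value by Lemma 3. Consequently
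$$\gamma_L=\sum_i\mu_i\le L\,(L+k)!\,(2k)^L\,n^{p},$$
and $L\le L_k$ by Theorem 1. □

**Proof of the upper bounds in Theorem 2.** Taking $\mathcal I=\mathcal F$ gives the bound $O(n^{2^k-k-1})$.

Now let $U$ be stable. Let $\mathcal I$ consist of those $S\in\mathcal F$ that contain no $S_0\in\mathcal F$ with $|S\setminus S_0|\ge2$. This family has no chain of three sets. Erdős [6] proved that the size of such a family is at most the sum of the two largest binomial coefficients $\binom kj$. Hence $|\mathcal I|\le\eta_k+k+1$.

It remains to verify the hypothesis of Lemma 4. Let $S\in\mathcal F\setminus\mathcal I$, with $S_0$ as above. Choose proper subsets $S_1,S_2$ of $S$ with union $S$ and intersection $S_0$. By Lemma 2,
$$\chi^{T_S}+\chi^{T_{S_0}}=x^1+x^2\qquad\text{for some }x^i\in Q(S_i).$$
The two inequalities $cx^i\le\alpha+\beta(S_i)$ add up to an equality, so both are equalities. Thus $S_i\in\mathcal F$, and $x^i$ is a convex combination of trees forming tight pairs with $S_i$. Under (10) we obtain
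$$\mu'\cdot\pi(T_S)=\mu'\cdot\pi(T_{S_1})+\mu'\cdot\pi(T_{S_2})-\mu'\cdot\pi(T_{S_0}).$$
So equation (11) for $S$ follows from those for $S_0,S_1,S_2$. Induction on $|S|$ completes the proof. □

## 5. Facets with large coefficients

We construct faces that force divisibility relations on every facet containing them.

**Lemma 5.** *Let $\Phi$ be a nonempty face of $P$ and let $U\subseteq V$. Suppose that, for each $v\notin U$, two points of $\Phi$ differ only in $y_v$. Suppose also that $\Phi$ satisfies an equation in which $x_e$ and $x_f$ have different coefficients. Then some facet containing $\Phi$ has its support in $U$ and has $c_e\ne c_f$.*

**Proof.** By the first assumption, every facet containing $\Phi$ has its support in $U$. The affine hull of $\Phi$ is defined by (3) and the equations of these facets. The given equation is a linear combination of them, so they cannot all have $c_e=c_f$. □

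### 5.1. Stable supports

Let $k\ge3$, $U=\{1,\dots,k\}$ and $q=\lceil(k+1)/2\rceil$. Let $\mathcal A$ be the family of subsets of $U$ of size $q-1$ or $q$. Then $|\mathcal A|=\eta_k+k+1$ and $q-1\le k-2$.

The vertices of our graph are the elements of $U$, two *hubs* $r,r'$, and a set of *clients*. Each client $j$ has a nonempty *type* $A_j\subseteq U$ and a weight $w_j>0$. Each hub is joined to all other vertices, and client $j$ is joined to the vertices of $A_j$. There are no other edges. The graph is 2-connected and $U$ is stable.

The equations
$$x_{rr'}=1,\qquad x(E(\{r,r',u\}))=2\ \ (u\in U),\qquad x(\delta(j))=1\ \ (j\text{ a client})$$
define a face $\Phi_0$ of $P$. In its trees, each $u\in U$ is joined to exactly one hub and each client is a leaf. A client is *served* if its neighbor lies in $U$. The *loss* of a tree is the total weight $\sum_jw_j(x_{rj}+x_{r'j})$ of its unserved clients.

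Put $Z=\{u\in U:y_u=0\}$. Each vertex of $Z$ can serve at most one client, while the other vertices of $U$ are unrestricted. Let $h(Z)$ be the minimum loss for a given $Z$. It is attained by serving all clients with $A_j\not\subseteq Z$ from $U\setminus Z$, and matching a heaviest possible set of the other clients to $Z$.

**Lemma 6.** *Suppose that $h\ge\ell$ for a function $\ell$ that is affine in the incidence vector of $Z$, with equality on $\mathcal A$. Let $j_0$ be any client. There are a facet with support in $U$ and integers $g_j$, one for each client, such that:*

- *(a) $g_{j_0}\ne0$, and the height of the facet is at least $|g_{j_0}|$;*
- *(b) for $Z\in\mathcal A$, the sum of $g_j$ over the unserved clients has the same value $h'(Z)$ in all trees of minimum loss for $Z$;*
- *(c) $h'$ agrees on $\mathcal A$ with an affine function.*

**Proof.** The inequality "loss $\ge\ell(Z)$" is linear in $(x,y)$ and valid on $\Phi_0$. It defines a nonempty face $\Phi$ of $\Phi_0$, and hence of $P$. Clients are leaves, and either hub can be made a leaf without changing the loss. So each $y_v$ with $v\notin U$ can be varied on its own in $\Phi$.

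Apply Lemma 5 to the edges $uj_0$ and $rj_0$, where $u\in A_{j_0}$. For the resulting facet, put $g_{uj}=c_{uj}-c_{rj}$ whenever $u\in A_j$. Given distinct $u,v\in A_j$, choose $Z$ of size $q-1$ avoiding both. A tree of minimum loss may serve $j$ from either vertex, so $g_{uj}=g_{vj}$. Call this common value $g_j$. Then (a) holds.

For the trees of $\Phi_0$ in which $r'$ is a leaf, $c(T)$ equals a constant minus the sum of $g_j$ over the unserved clients. On $\Phi$, the facet equation makes $c(T)$ an affine function of $Z$. Making $r'$ a leaf does not change which clients are served, so (b) and (c) follow. □

**Proposition 2.** *For each fixed $k\ge1$, $\Gamma_k^{\rm st}(n)=\Omega(n^{\eta_k})$.*

**Proof.** For $k\le2$ we have $\eta_k=0$, and the facets $x_e\le1$ of a triangle have height one. For $k\ge3$ and each sufficiently large integer $t$, we use $O(t)$ clients to obtain height $\Omega(t^{\eta_k})$. The primes needed below exist by the prime number theorem.

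*The case $k=3$.* Choose distinct primes $N_A\in(t/2,t)$, one for each pair $A\subset U$. Take $N_A+2$ clients of type $A$ and weight $t/N_A$. Then $h(Z)=0$ for $|Z|\le1$, $h(Z)=t$ for $|Z|=2$, and $h(U)\ge3t-6$. Apply Lemma 6 with $\ell(Z)=t(|Z|-1)$ and a client $j_0$ of type $\{1,2\}$.

For $Z=A$, any two clients of type $A$ may be served. By (b), all clients of this type have the same value $g_A$. Thus $h'$ is zero on singletons and $h'(A)=N_Ag_A$ on pairs. An affine function that vanishes on singletons is constant on pairs. Hence the nonzero integer $g_{\{1,2\}}$ is divisible by $N_{\{1,3\}}N_{\{2,3\}}>t^2/4$.

*The case $k\ge4$: construction.* Now $q\ge3$. Let $B=\{1,\dots,q\}$, and let $\mathcal B\subseteq\mathcal A$ consist of the $k+1$ sets
$$B,\qquad B-u\ \ (u\in B),\qquad\{1,\dots,q-2,v\}\ \ (v>q).$$
Their incidence vectors affinely span $\mathbb R^k$.

For each $u\in U$ take one *private* client, of type $\{u\}$ and weight one. For each $A\in\mathcal A$ take $N_A+|A|$ clients of type $A$ and weight $w_A$, where

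$$N_Aw_A=\begin{cases}t,&|A|=q-1,\\[2pt] t-(q-1)\sum_{u\in A}w_{A-u},&|A|=q.\end{cases} \tag{12}$$

The integers $N_A$ are chosen in the following order.

- For $A\in\mathcal B\setminus\{B\}$ let $N_A=t$, and let $N_B=t-q(q-1)$. Then $w_A=1$ throughout $\mathcal B$.
- For the other sets of size $q-1$, choose distinct primes $N_A\in(t/2,t)$. Then $1<w_A<2$.
- For the other sets of size $q$, choose distinct primes $N_A\in(t/6,t/3)$ not dividing the reduced numerator of the right-hand side of (12). This numerator is at most $t^{q+1}$, so for large $t$ it excludes at most $q+1$ primes of the interval. The right-hand side lies between $t-2q^2$ and $t$, so $2<w_A<6$.

For each of the $\eta_k$ sets $A\in\mathcal A\setminus\mathcal B$, the prime $N_A$ divides the reduced denominator of $w_A$.

*Computing $h$.* For $Z\in\mathcal A$, the clients of type $Z$ are heaviest among those whose type is contained in $Z$. It is therefore optimal to let the vertices of $Z$ serve $|Z|$ of them. This gives

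$$h(Z)=\begin{cases}|Z|+N_Zw_Z,&|Z|=q-1,\\[2pt] |Z|+N_Zw_Z+\sum_{u\in Z}(N_{Z-u}+q-1)\,w_{Z-u},&|Z|=q.\end{cases} \tag{13}$$

By (12), $h$ agrees on $\mathcal A$ with
$$\ell(Z)=|Z|+t\big(1+q(|Z|-q+1)\big).$$

Now let $z=|Z|\notin\{q-1,q\}$. The set $Z$ contains $\binom{z+1}{q}$ members of $\mathcal A$. Each of these types has total weight $t+O(1)$, and $Z$ serves a total weight of at most $6k$. Hence $h(Z)\ge t\binom{z+1}{q}-O(1)$. Moreover,
$$\binom{z+1}{q}>1+q(z-q+1).$$
Indeed, for $z\le q-2$ the right-hand side is negative. At $z=q$ the two sides are equal, and for $z\ge q+1$ the increment $\binom z{q-1}$ of the left-hand side exceeds $q$. Thus $h\ge\ell$ for large $t$.

*The coefficients of the facet.* Apply Lemma 6 with $j_0$ the private client of vertex $1$, and put $\theta=g_{j_0}\ne0$.

For $Z=A\in\mathcal A$, any $|A|$ clients of type $A$ may be served. By (b) they all have the same value $g_A$. If $A\in\mathcal B$, then $w_A=1$, so any $u\in A$ may serve its private client instead. That client also has value $g_A$. Every $u\in U$ belongs to a member of $\mathcal B$ containing $1$. Hence all private clients have value $\theta$, and $g_A=\theta$ for $A\in\mathcal B$.

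The function $h'$ is now given by (13), with each $w_A$ replaced by $g_A$ and the term $|Z|$ replaced by $\theta|Z|$. In particular $h'=\theta h$ on $\mathcal B$. Both functions are affine on $\mathcal A$, and $\mathcal B$ affinely spans $\mathbb R^k$. Therefore $h'=\theta h$ on all of $\mathcal A$.

Using (13), first for the sets of size $q-1$ and then for those of size $q$, we obtain $g_A=\theta w_A$ for every $A\in\mathcal A$. Since the $g_A$ are integers, $\theta$ is divisible by $\eta_k$ distinct primes larger than $t/6$. The height is at least $(t/6)^{\eta_k}$. □

**Remark 1.** For $k\ge3$ and large $t$, these facets involve exactly $k$ branch variables, because $\eta_{k-1}<\eta_k$. By Lemma 4 they have at least $\eta_k+1$ layers. Any bound on the number of layers in Theorem 1 must therefore grow at least exponentially with $k$.

### 5.2. Two adjacent vertices

**Proposition 3.** *For each $m\ge2$ there is a 2-connected graph with $2m+6$ vertices for which $P$ has a facet with support of size at most two and height at least $m-1$.*

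**Proof.** Take a path $u'uvv'$, two adjacent hubs $r,r'$, and two sets $J_u,J_v$ of $m$ clients each. Join both hubs to $u'$, to $v'$ and to all clients. Join every client to $u$ and $v$. This graph is 2-connected.

Let $\Phi_0$ be the face on which $rr'$, $uu'$ and $vv'$ are used and all clients are leaves. On this face, $u$ is not a branch vertex exactly when at most one edge joins it to $v$ or to a client. The symmetric statement holds for $v$.

Put $M=2m-2$ and define edge weights $w$ as follows:

- $w_{uv}=M$;
- $w_{uj}=M+1$ and $w_{vj}=1$ for $j\in J_u$;
- $w_{uj}=1$ and $w_{vj}=M+1$ for $j\in J_v$;
- all other weights are zero.

The maximum $f(y_u,y_v)$ of $wx$ on $\Phi_0$, for given binary $y_u,y_v$, is
$$f(0,0)=2M+2,\qquad f(1,0)=f(0,1)=m(M+2)+M,\qquad f(1,1)=2m(M+1)+M.$$
Since $M=2m-2$, we have $f(0,0)+f(1,1)=f(1,0)+f(0,1)$. Thus $f$ is affine, and $wx\le f(y_u,y_v)$ defines a face $\Phi$ of $\Phi_0$.

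On $\Phi$, the clients and $u',v'$ are never branch vertices, and either hub can be made a leaf. Lemma 5 gives a facet containing $\Phi$, with support in $\{u,v\}$ and $\omega=c_{uv}-c_{ru'}\ne0$.

Consider only trees in which $r'$ is a leaf. An optimal tree containing $uv$ may use either $ru'$ or $rv'$, so $c_{ru'}=c_{rv'}$. Put $g_{uj}=c_{uj}-c_{rj}$ and $g_{vj}=c_{vj}-c_{rj}$. Up to a constant, $cx$ equals

$$\omega x_{uv}+\sum_j(g_{uj}x_{uj}+g_{vj}x_{vj}). \tag{14}$$

For $(y_u,y_v)=(0,0)$, it is optimal to join $u$ to any one client of $J_u$ and $v$ to any one client of $J_v$. Hence $g_{uj}$ has a common value $a$ on $J_u$, and $g_{vj}$ has a common value $b$ on $J_v$.

For $(1,0)$, it is optimal to use $uv$ and join all clients to $u$. It is also optimal to omit $uv$ and move one client of $J_v$ to $v$. Hence $g_{uj}=b-\omega$ on $J_v$. Symmetrically, $g_{vj}=a-\omega$ on $J_u$.

On $\Phi$, expression (14) therefore equals $a+b$ at $(0,0)$, equals $m(a+b-\omega)+\omega$ at $(1,0)$ and $(0,1)$, and equals $m(a+b)+\omega$ at $(1,1)$. These values are affine in $(y_u,y_v)$, which gives
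$$(2m-1)\,\omega=(m-1)(a+b).$$
As $m-1$ and $2m-1$ are coprime, $m-1$ divides the nonzero integer $\omega$. The height is at least $|\omega|\ge m-1$. □

Since $\Gamma_k\ge\Gamma_k^{\rm st}$, Propositions 2 and 3 complete the proof of Theorem 2.

## 6. Conclusions

For 2-connected graphs, every facet of the MBVP polytope with $k\ge1$ branch variables is a layered inequality, and its number of distinct edge coefficients is bounded in terms of $k$ alone. For stable supports and fixed $k$, we have determined the exact worst-case order of these coefficients. They are bounded for two non-adjacent vertices, but can grow linearly with $n$ for two adjacent vertices and quadratically for three non-adjacent ones.

Two questions remain open. For arbitrary supports of size $k\ge3$, our bounds $\eta_k$ and $2^k-k-1$ on the exponent differ by a factor of order $\sqrt k$. The bound $L_k$ is also far larger than the lower bound in Remark 1, and a much smaller one would be needed to use Corollary 1 in a cutting plane algorithm.
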